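# Filter Order and the Limits of the Oracle Cramér–Rao Bound for Laplacian Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the choice of a graph filter can lower the oracle Cramér–Rao bound (CRB) for estimating a Laplacian matrix from diffused signals. The data are $N$ outputs of a known polynomial filter of order $F$, driven by white Gaussian noise, on a sparse graph with $M$ nodes and random edge weights. Halihal, Routtenberg, and Poor derived the CRB for this model and argued that raising the order stops helping at $F=M-1$. We show that there is no such saturation, and that for large enough $F$ the optimal relative error is $\Theta(1/(MF\sqrt N))$. The lower bound holds for every filter, estimator, and sample size. We construct a filter whose oracle CRB matches it, and an estimator that attains it once $N$ exceeds a constant multiple of $M$. The construction applies to (i) almost all regular graphs of any fixed degree $d\ge3$, already at $F$ of order $\log M$, and (ii) all large sparse graphs of diameter at least three, at polynomial order. We also show that on bounded-degree graphs the second oracle CRB of that work exceeds the optimal squared error by a factor of order at least $M$, whichever filter is used.

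**Index Terms:** Graph signal processing, Laplacian matrix estimation, oracle Cramér–Rao bound, graph filters, filter order.

## I. Introduction

Signals on networks are often modeled as a random excitation that has passed through a polynomial in the Laplacian matrix. The order of this filter counts the rounds of exchange between neighbors that precede a measurement. Consider, for example, a network that knows its links and runs a fixed linear protocol in order to calibrate their weights. Its designer needs to know how much accuracy additional rounds can provide.

Many estimators are available for diffused signals. Spectral-template methods recover the graph from the eigenvectors of the covariance matrix [2], [3], and they extend to non-stationary inputs [4]. One-to-one parametric filters are treated in [5], and covariance matching in [6]. De Castro, Espinasse, and Rochet [7] study when a matrix with prescribed zeros is determined up to scale by its eigenspaces, and they obtain asymptotically normal estimators. In these works the filter is part of the problem and is not optimized.

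The closest performance analysis is that of Halihal, Routtenberg, and Poor [1]. They introduce two oracle CRBs, $\mathbf B_1\preceq\mathbf B_2$, and compute the Fisher information matrix (FIM) of the diffused model. In an informal discussion [1, Sec. IV-B], they conclude from the Cayley–Hamilton theorem that orders $F\ge M$ bring no further gain. We know of no earlier bound for this model that is uniform over all filters of a given order.

In this paper, we give such a bound and show that it is attained. For graphs of bounded average degree and large enough $F$, the relative error under the best filter and the best estimator is

$$
\Theta\!\left(\frac{1}{MF\sqrt N}\right).\tag{1}
$$

The squared error, summed over all edges, is therefore of order $1/(NMF^2)$. It decreases with the size of the graph, although the number of unknowns grows. Theorem 1 is the lower bound and Theorem 2 is the construction. Theorems 4 and 5 show that the construction applies for $F\ge C\log M$ on almost all regular graphs and on many trees, and for $F\ge M^5$ on every large sparse graph of diameter at least three.

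Two effects lead to (1). A steep frequency response reveals the weights up to a common factor, with an error that is exponentially small in $F$. The factor is then read from an eigenvalue that lies near a zero of the filter. With $M$ eigenvalues and $F$ zeros, the closest pair is at a distance of order $1/(MF)$.

Several ingredients come from other fields. Fast estimation near a spectral zero is known for moving-average time series [8], and the factor $1/F$ resembles the Heisenberg limit in metrology [9]. Weak-type bounds for logarithmic derivatives are classical [10], [11, Sec. 5.6]. Lemma 1 adapts the proof of the Wegner and Minami estimates by Combes, Germinet, and Klein [12]. Recovery of a local operator from its eigenvectors appears in [7], [13], and the use of the longest-range terms of a commutator appears in work on spin chains [14].

*Notations and Organization:* Boldface letters denote vectors and matrices. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. For $I\subset(0,\infty)$ we write $\mu(I)=\int_I dx/x$. The positive constants $c,C$ may change from line to line. They are absolute through Subsection II-C, and afterwards may depend on the degree bound $d$ and the failure probability $\delta$. Section II develops the bounds, Section III discusses them, Section IV applies them to two families of graphs, and Section V concludes.

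## II. Bounds for Filters of Arbitrary Order

This section contains the two general results. Subsection II-A presents the model, and Subsection II-B collects eigenvalue estimates. The lower bound is proved in Subsection II-C. The filter is constructed in Subsection II-D and analyzed in Subsection II-E.

### A. Problem Formulation and the FIM

Let $\mathcal G$ be a connected simple graph with $M$ nodes and $s$ edges, and put $m=M-1$. For an edge $e=\{p,q\}$ let $\mathbf b_e=\mathbf e_p-\mathbf e_q$, and define

$$
\mathbf L(\mathbf u)=\sum_e u_e\mathbf b_e\mathbf b_e^T,\qquad \mathbf u\in\mathbb R^s .
$$

The unknown Laplacian is $\mathbf L=\mathbf L(\mathbf w)$. The edge set is known, as in the oracle setting of [1]. We observe

$$
\mathbf x[n]=h(\mathbf L)\mathbf z[n],\qquad n=0,\dots,N-1,
$$

where the $\mathbf z[n]$ are independent $\mathcal N(\mathbf 0,\mathbf I)$ vectors. A *filter of order $F$* is a known nonzero real polynomial $h$ of degree at most $F-1$. Accuracy is measured by the relative error $\mathrm{RE}=\|\hat{\mathbf w}-\mathbf w\|/\|\mathbf w\|$.

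The filter may depend on $\mathcal G$, but it must be chosen without knowledge of $\mathbf w$. We therefore take the weights to be independent and uniform on $[1/2,2]$, the distribution used in [1, Sec. V-B]. Probabilities refer to both the weights and the data.

Let $\lambda_1\le\dots\le\lambda_m$ be the positive eigenvalues of $\mathbf L$, with orthonormal eigenvectors $\mathbf v_i$. They lie in $[M^{-2},2M]$. The component of $\mathbf x[n]$ along $\mathbf 1$ is independent of the rest, and its law does not involve $\mathbf w$. We thus work on $\mathbf 1^\perp$, where the covariance matrix is $\mathbf C=h^2(\mathbf L)$.

Put $\ell=\log|h|$. By the Slepian–Bangs formula, the information in a symmetric direction $\boldsymbol\Delta$ with $\boldsymbol\Delta\mathbf 1=\mathbf 0$ is $\frac N2\|\mathbf C^{-1/2}\dot{\mathbf C}\mathbf C^{-1/2}\|_{\rm F}^2$. In the eigenbasis, the derivative $\dot{\mathbf C}$ is the entrywise product of $\boldsymbol\Delta$ with the divided differences of $h^2$. The information therefore equals

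$$
\mathcal I(\boldsymbol\Delta)=2N\sum_{i,j}(\mathbf v_i^T\boldsymbol\Delta\mathbf v_j)^2\,
\frac{\sinh^2\!\big(\ell(\lambda_i)-\ell(\lambda_j)\big)}{(\lambda_i-\lambda_j)^2},\tag{2}
$$

where the fraction is read as $\ell'(\lambda_i)^2$ when $\lambda_i=\lambda_j$.

The first oracle CRB is $\mathbf B_1=\mathbf J^{-1}$, where $\mathbf u^T\mathbf J\mathbf u=\mathcal I(\mathbf L(\mathbf u))$. The second, $\mathbf B_2$, is obtained by inverting the FIM of all $M(M-1)/2$ off-diagonal entries and keeping the block indexed by the edges. We set the trace of a bound to $+\infty$ when the relevant FIM is singular.

### B. Eigenvalue Counts

Let $K(I)$ be the number of indices $i$ with $\lambda_i\in I$.

**Lemma 1 (Wegner and Minami Estimates).** For every Borel set $I\subset(0,\infty)$, we have $\mathbb E K(I)\le 2s\mu(I)$. If $I$ is an interval, then also $\mathbb E[K(I)(K(I)-1)]\le(2s\mu(I))^2$.

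*Proof:* We use spectral averaging. If $\mathbf A$ is symmetric, $\varphi\ge0$ is Borel, and $t$ has a density bounded by $\rho$, then

$$
\mathbb E\,\mathbf b^T\varphi(\mathbf A+t\mathbf b\mathbf b^T)\mathbf b\le\rho\int\varphi(x)\,dx .
$$

For unit $\mathbf b$ and indicators of intervals this is [12, Eq. (2.2)]. The general case follows by rescaling and approximation.

Take $\varphi(x)=1/x$ on $I$ and zero elsewhere. Then $K(I)=\sum_eY_e$, where $Y_e=w_e\mathbf b_e^T\varphi(\mathbf L)\mathbf b_e\ge0$. The mean of $Y_e$ over $w_e$ alone is at most $2\mu(I)$, which proves the first claim.

Let $K_e(I)$ be the count after $w_e$ is replaced by an independent copy. For an interval, rank-one interlacing gives $K(I)-1\le K_e(I)$. Hence $K(I)(K(I)-1)\le\sum_eY_eK_e(I)$. Average each term over $w_e$, and then apply the first claim to $K_e(I)$. ∎

In particular, almost surely no $\lambda_i$ is a zero of $h$. Covering $[M^{-2},2M]$ by overlapping intervals of $\mu$-measure $2\gamma$ also gives

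$$
\Pr\Big(\min_{i\ne j}|\log(\lambda_i/\lambda_j)|<\gamma\Big)\le Cs^2\gamma\log M,\qquad 0<\gamma\le1.\tag{3}
$$

**Lemma 2 (Truncation).** Suppose that finitely many random variables satisfy $\mathbb E\,\#\{j:|X_j|>y\}\le B/y$ for all $y>0$. Then $\Pr(\sum_jX_j^2>y^2)\le3B/y$.

*Proof:* Some $|X_j|$ exceeds $y$ with probability at most $B/y$. Also, $\mathbb E\sum_j\min(X_j^2,y^2)\le\int_0^y2t\,(B/t)\,dt=2By$. Markov's inequality completes the proof. ∎

### C. Lower Bound for All Filters

Multiplying all weights by $e^\theta$ leaves the eigenvectors unchanged. Its effect on the frequency response is described by

$$
f_\theta(x)=\frac{\ell(e^\theta x)-\ell(x)}{\theta}\quad(\theta>0),\qquad f_0(x)=x\,\ell'(x).
$$

**Lemma 3 (Sensitivity to Scale).** For every filter of order $F$, every $\theta\ge0$, and every $y>0$,

$$
\mathbb E\,\#\{i:|f_\theta(\lambda_i)|>y\}\le CsF/y .
$$

*Proof:* Write the nonzero roots of $h$ as $e^{\omega_k}$ with $|\mathrm{Im}\,\omega_k|\le\pi$. The function $(1-e^{-\omega})^{-1}-\omega^{-1}$ is bounded on the strip $|\mathrm{Im}\,\omega|\le\pi$. Hence $\ell(e^u)-\sum_k\log|u-\omega_k|$ is $CF$-Lipschitz in $u\in\mathbb R$.

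For a finite measure $\nu$, let $\mathcal H\nu(u)=\mathrm{p.v.}\int(u-t)^{-1}d\nu(t)$. The derivative of $\log|u-\omega_k|$ is $\mathcal H\nu_k(u)$, where $\nu_k$ is the Cauchy law with center $\mathrm{Re}\,\omega_k$ and scale $|\mathrm{Im}\,\omega_k|$. For real $\omega_k$ this law is a point mass. Let $\nu$ be the convolution of $\sum_k\nu_k$ with the uniform law on $[-\theta,0]$. Its mass is less than $F$, and almost everywhere

$$
|f_\theta(e^u)-\mathcal H\nu(u)|\le C_0F .
$$

The weak-type inequality for the Hilbert transform [10] states that $\{|\mathcal H\nu|>y\}$ has Lebesgue measure at most $C\nu(\mathbb R)/y$. For $y\ge2C_0F$ we get $\mu\{|f_\theta|>y\}\le CF/y$, and Lemma 1 applies. For smaller $y$, the trivial bound $m\le s$ suffices. ∎

**Theorem 1 (Lower Bound for All Filters and Estimators).** Let $\mathcal G$ be connected, let $h$ be any filter of order $F$, and let $N\ge1$ and $0<\delta<1$.

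(a) With probability at least $1-\delta$,

$$
\frac{\mathrm{Tr}(\mathbf B_1)}{\|\mathbf w\|^2}\ge\frac{c\,\delta^2}{s^2F^2N}.
$$

(b) Every estimator, biased or unbiased, satisfies with probability at least $1-\delta$

$$
\mathrm{RE}\ge\frac{c\,\delta^3}{sF\sqrt N}.
$$

*Proof:* By Lemmas 2 and 3, there is a number $y=CsF/\delta\ge s$ such that, for each fixed $\theta\ge0$,

$$
\Pr\Big(\sum_if_\theta^2(\lambda_i)>y^2\Big)\le\delta/6.\tag{4}
$$

By (2), $\mathbf w^T\mathbf J\mathbf w=2N\sum_if_0^2(\lambda_i)$. Since $\mathrm{Tr}(\mathbf B_1)\ge\|\mathbf w\|^2/(\mathbf w^T\mathbf J\mathbf w)$, part (a) follows.

For (b), put $Q=\lceil3/\delta\rceil$ and $\theta_0=\delta/(12Qy\sqrt N)$. Consider the events

$$
\mathcal A_j=\big\{\|\hat{\mathbf w}-e^{j\theta_0}\mathbf w\|<\tfrac14\theta_0\,e^{j\theta_0}\|\mathbf w\|\big\},\qquad 0\le j<Q .
$$

They are disjoint, because $\tanh(\theta_0/2)\ge\theta_0/4$.

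Fix $j$ and let $\theta=j\theta_0$. Let $\Pr_j$ be the joint law of $\mathbf w$ and of data generated with the weights $e^\theta\mathbf w$. Put $u_i=\theta f_\theta(\lambda_i)$. Outside the event in (4), the Kullback–Leibler divergence between the two laws of the data is

$$
\frac N2\sum_i(e^{2u_i}-1-2u_i)\le3N\sum_iu_i^2\le\frac{\delta^2}{48}.\tag{5}
$$

By (4) and Pinsker's inequality, $\Pr_j$ and $\Pr$ are within $\delta/3$ in total variation.

The laws of $\mathbf w$ and $e^\theta\mathbf w$ are within $4s\theta/3\le\delta/3$ in total variation. Thus $\Pr_j(\mathcal A_j)\ge\Pr(\mathcal A_0)-\delta/3$, and so $\Pr(\mathcal A_j)\ge\Pr(\mathcal A_0)-2\delta/3$. Summing over $j$ gives $\Pr(\mathcal A_0)\le1/Q+2\delta/3\le\delta$. Finally, $\mathcal A_0=\{\mathrm{RE}<\theta_0/4\}$. ∎

### D. Filter Construction

Theorem 1 uses only the scale of $\mathbf L$. To match it, we must make the other $s-1$ directions negligible. By (2), a steep filter does so if each of these directions couples well-separated eigenvalues.

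**Definition.** Let $0<\eta,\sigma\le1$. The vector $\mathbf w$ is *$(\eta,\sigma)$-pinned* if, for all $\mathbf u\in\mathbb R^s$,

$$
\sum_{i,j:\ |\log(\lambda_i/\lambda_j)|\ge\eta}\big(\mathbf v_i^T\mathbf L(\mathbf u)\mathbf v_j\big)^2\ \ge\ \sigma^2\,\mathrm{dist}^2(\mathbf u,\mathbb R\mathbf w).\tag{6}
$$

We verify this property in Section IV. For the rest of this section we make the following assumption, with a sufficiently large $C=C(d,\delta)$.

**Assumption A.** The average degree of $\mathcal G$ is at most $d$, the weights are $(\eta,\sigma)$-pinned with probability at least $1-\delta/4$, and

$$
M\ge C,\qquad F\ge C\big(\eta^{-2}\log M+\eta^{-1}\log(1/\sigma)\big).
$$

Put $D=\lfloor(F-1)/2\rfloor$. Under Assumption A, the product $\eta D$ exceeds a large multiple of each of $\sqrt D$, $\log M$, and $\log(1/\sigma)$. Therefore

$$
\sigma\sinh(\eta D/4)\ge(MD)^{15}.\tag{7}
$$

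We first choose a band for the zeros. Root a spanning tree and split its edges by the parity of their depth. One class is a disjoint union of stars with at least $m/2$ edges. All positive eigenvalues of an unweighted star are at least $1$, so $K([1/2,\infty))\ge m/2$ for all weights. By Lemma 1, we can choose $\Lambda>1/2$ with

$$
\mathbb EK((\Lambda,\infty))=m/4 .
$$

Since $\mathrm{Tr}(\mathbf L)\le4s$, we have $\Lambda\le C$. Since $\mathbb EK([1/2,\Lambda])\ge m/4$, Lemma 1 gives $\Lambda\ge1/2+c$.

Our filter is

$$
h(x)=x^D\prod_{k=1}^D(x-a_k),\qquad a_k\in(0,\Lambda).\tag{8}
$$

Let $a$ have the arcsine density $1/(\pi\sqrt{a(\Lambda-a)})$, and put $\psi(x)=\log x+\mathbb E\log|x-a|$. The last term equals $\log(\Lambda/4)$ on $[0,\Lambda]$ and increases beyond $\Lambda$. Hence $|\psi(x)-\psi(x')|\ge|\log(x/x')|$.

**Lemma 4 (Choice of the Zeros).** Under Assumption A, there are zeros $a_1,\dots,a_D$, a constant $C_*=C_*(d,\delta)\ge1$, and a compact set $\mathcal W\subset[1/2,2]^s$ of probability at least $1-\delta/2$ on which the following hold:

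- **P.1** The vector $\mathbf w$ is $(\eta,\sigma)$-pinned.
- **P.2** $|\lambda_i-\lambda_j|\ge M^{-5}$ for $i\ne j$.
- **P.3** $|\ell(\lambda_i)-D\psi(\lambda_i)|\le\eta D/8$ for all $i$.
- **P.4** Each of $[1/2,\Lambda]$ and $(\Lambda,\infty)$ contains at least $m/8$ eigenvalues.
- **P.5** $\sum_{i,k}|\log(\lambda_i/a_k)|^{-2}\le(C_*MD)^2$.
- **P.6** Some $\lambda_i\le\Lambda$ satisfies $|f_0(\lambda_i)|\ge MD/C_*$.

*Proof:* Draw the $a_k$ independently from the arcsine law, and independently of $\mathbf w$. We show that P.2–P.6 fail with total probability at most $\delta/8$. Fubini's theorem then gives deterministic zeros, and inner regularity gives a compact $\mathcal W$.

Property P.2 follows from (3) with $\gamma=M^{-3}$.

For P.3, the variable $\log|x-a|-\mathbb E\log|x-a|$ is subexponential uniformly in $x>0$. For $x\le2\Lambda$ this follows from $\Pr(|x-a|\le t\Lambda)\le C\sqrt t$. For $x>2\Lambda$ the variable is bounded by $\log 2$. Conditionally on $\mathbf w$, Bernstein's inequality bounds the failure probability by $2Me^{-c\eta^2D}$.

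For P.4, changing one weight changes $K((\Lambda,\infty))$ by at most one. By the Efron–Stein and Chebyshev inequalities, this count lies in $[m/8,3m/8]$ except with probability $C/M$. Together with $K([1/2,\infty))\ge m/2$, this gives P.4.

For P.5, condition on the zeros. By Lemma 1, the variables $1/\log(\lambda_i/a_k)$ satisfy the hypothesis of Lemma 2 with $B=4sD$.

For P.6, put $\rho=C_1/(MD)$ and divide $[1/2,\Lambda]$ into cells with lengths in $[\rho/2,\rho]$. The number of cells that contain an eigenvalue is at least

$$
K([1/2,\Lambda])-\sum_{\text{cells }I}K(I)(K(I)-1).
$$

By Lemma 1, the subtracted sum has mean at most $32\Lambda s^2\rho\le CC_1M/D$. So, when P.4 holds, at least $m/16$ cells are occupied, outside an event of probability $CC_1/D$. The arcsine density is at least $2/(\pi\Lambda)$. All $D$ zeros therefore miss these cells with probability at most $e^{-cC_1}$. Choosing $C_1$ large, and then $D$ large, we obtain with the required probability an eigenvalue in $[1/2,\Lambda]$ within $\rho$ of a zero.

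It remains to exclude cancellation by the other zeros. Let $\mathcal B$ be the set of $x\ge1/2$ that lie within $\rho$ of some $a_k$ and satisfy $|\ell'(x)|\le y$. On each of the at most $D+1$ components of $(0,\infty)\setminus\{a_k\}$, the function $\ell'$ is decreasing. On $\mathcal B$ we have $\ell''\le-\rho^{-2}$. Thus $\mathcal B$ has length at most $2(D+1)y\rho^2$. Take $y=2MD/C_*$. By Lemma 1, $\mathcal B$ contains an eigenvalue with probability at most $CC_1^2/C_*$, which is small for large $C_*$. Otherwise, the eigenvalue found above satisfies P.6. ∎

If $x$ and $x'$ are positive eigenvalues belonging to any two members of $\mathcal W$, then P.3 gives

$$
|\log(x/x')|\ge\eta/2\quad\Longrightarrow\quad|\ell(x)-\ell(x')|\ge\eta D/4.\tag{9}
$$

### E. Attainment of the Lower Bound

**Theorem 2 (Order-Optimal Filter).** Under Assumption A, the filter of Lemma 4 has the following properties.

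(a) For every $N$, with probability at least $1-\delta$,

$$
\frac{\mathrm{Tr}(\mathbf B_1)}{\|\mathbf w\|^2}\le\frac{C}{M^2F^2N}.
$$

(b) For $N\ge CM$, there is an estimator that satisfies with probability at least $1-\delta$

$$
\mathrm{RE}\le\frac{C}{MF\sqrt N}.
$$

*Proof:* Fix $\mathbf w\in\mathcal W$ and put $\zeta=N^{-1/2}(MD)^{-2}$. Since all weights are at least $1/2$, every $\mathbf q\in\mathbb R^s$ satisfies

$$
-2\|\mathbf q\|\,\mathbf L\preceq\mathbf L(\mathbf q)\preceq2\|\mathbf q\|\,\mathbf L.\tag{10}
$$

For (a), suppose that $\mathbf u^T\mathbf J\mathbf u\le1$, and write $\mathbf u=\tau\mathbf w+\mathbf q$ with $\mathbf q\perp\mathbf w$. By (2), (6), and (9),

$$
1\ge2N\sigma^2\|\mathbf q\|^2\sinh^2(\eta D/4)/(2M)^2 .
$$

Hence $\|\mathbf q\|\le\zeta$ by (7). Now keep only the diagonal term of (2) given by P.6. With (10), it yields $|\tau|\le C_*/(MD\sqrt N)+2\zeta$.

For any $\mathbf p$, the number $\mathbf p^T\mathbf J^{-1}\mathbf p$ is the maximum of $(\mathbf p^T\mathbf u)^2$ over these $\mathbf u$. Summing over an orthonormal basis that contains $\mathbf w/\|\mathbf w\|$ gives

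$$
\mathrm{Tr}(\mathbf B_1)\le\|\mathbf w\|^2\Big(\frac{C_*}{MD\sqrt N}+2\zeta\Big)^2+s\zeta^2 .
$$

Since $s\le4\|\mathbf w\|^2$, this proves (a).

For (b), we split the sample into two halves and proceed in four steps.

*Step 1: Estimation up to scale.* Let $\mathbf S$ be the sample covariance of the first half. The Gaussian covariance bound [15, Sec. 4.7] gives, with probability at least $1-\delta/6$,

$$
\|\mathbf C^{-1/2}\mathbf S\mathbf C^{-1/2}-\mathbf I\|\le\varepsilon/3,\qquad \varepsilon=C\sqrt{M/N}\le1/6 .
$$

Let $\tilde{\mathbf w}$ minimize the left side over all candidate weights in $\mathcal W$, and mark its associated quantities by a tilde. Then $(1-\varepsilon)\mathbf C\preceq\tilde{\mathbf C}\preceq(1+\varepsilon)\mathbf C$. With $g_i=h^2(\lambda_i)$, it follows that

$$
|(\tilde g_j-g_i)\,\mathbf v_i^T\tilde{\mathbf v}_j|=|\mathbf v_i^T(\tilde{\mathbf C}-\mathbf C)\tilde{\mathbf v}_j|\le2\varepsilon\sqrt{g_i\tilde g_j}.
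$$

Equivalently,

$$
|\mathbf v_i^T\tilde{\mathbf v}_j|\,\sinh|\ell(\lambda_i)-\ell(\tilde\lambda_j)|\le\varepsilon.\tag{11}
$$

Suppose that $|\log(\lambda_i/\lambda_k)|\ge\eta$. Every $\tilde\lambda_j$ is at logarithmic distance at least $\eta/2$ from one of these two eigenvalues. By (9) and (11),

$$
|\mathbf v_i^T\tilde{\mathbf L}\mathbf v_k|\le\sum_j\tilde\lambda_j\,|\mathbf v_i^T\tilde{\mathbf v}_j|\,|\mathbf v_k^T\tilde{\mathbf v}_j|\le\frac{4s\varepsilon}{\sinh(\eta D/4)}.
$$

Applying (6) with $\mathbf u=\tilde{\mathbf w}$, and then (7), we obtain

$$
\tilde{\mathbf w}=e^{-t_0}\mathbf w+\mathbf q,\qquad\|\mathbf q\|\le N^{-1/2}(MD)^{-12}.\tag{12}
$$

Here $e^{-t_0}\in[1/5,5]$, since both weight vectors lie in $[1/2,2]^s$.

By (10), we can write $\lambda_i=e^{t_i}\tilde\lambda_i$ with $|t_i-t_0|\le\zeta$ for $i=1,\dots,m$. By P.2 and the Davis–Kahan theorem, suitable signs give $\|\tilde{\mathbf v}_i-\mathbf v_i\|\le CM^6\|\mathbf q\|$. The eigenvector matrices thus satisfy $\|\tilde{\mathbf V}-\mathbf V\|\le\zeta$. Using (11) with $j=i$, we also get $\tilde g_i/g_i\in[1/2,2]$.

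*Step 2: Independent estimates of the response.* Condition on the first half. Order the indices by decreasing $\tilde g_i$, and let $P_i$ be the set of indices that precede $i$. Then $g_k\ge g_i/4$ for $k\in P_i$, and $g_k\le4g_i$ for $k\notin P_i$. The conditional variance of $\tilde{\mathbf v}_i^T\mathbf x$ given $(\tilde{\mathbf v}_k^T\mathbf x)_{k\in P_i}$ is

$$
\Gamma_i=\min\big\{\mathbf y^T\mathbf C\mathbf y:\ \mathbf y\in\tilde{\mathbf v}_i+\mathrm{span}(\tilde{\mathbf v}_k:k\in P_i)\big\}.
$$

We claim that

$$
|\tfrac12\log\Gamma_i-\ell(\lambda_i)|\le6\zeta.\tag{13}
$$

Since $\|\tilde{\mathbf V}-\mathbf V\|\le\zeta$, some admissible $\mathbf y$ is orthogonal to all $\mathbf v_k$, $k\in P_i$, and satisfies $\|\mathbf y-\mathbf v_i\|\le3\zeta$. This gives $\sqrt{\Gamma_i/g_i}\le1+6\zeta$. Conversely, the projection of any admissible $\mathbf y$ onto $\mathrm{span}(\mathbf v_k:k\in P_i\cup\{i\})$ has norm at least $\|\mathbf y\|/2$. Hence $\mathbf y^T\mathbf C\mathbf y\ge g_i\|\mathbf y\|^2/16$, and

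$$
1=\tilde{\mathbf v}_i^T\mathbf y\le|\mathbf v_i^T\mathbf y|+\zeta\|\mathbf y\|\le(1+4\zeta)\sqrt{\mathbf y^T\mathbf C\mathbf y/g_i}.
$$

This proves (13).

On the $N'\ge2M$ samples of the second half, regress $\tilde{\mathbf v}_i^T\mathbf x$ on the preceding coordinates. Let $R_i$ be the residual sum of squares. By the Bartlett decomposition [16, Sec. 3.2], the ratios $R_i/\Gamma_i$ are independent $\chi^2$ variables with $N'-|P_i|$ degrees of freedom. Consequently,

$$
y_i:=\tfrac12\big(\log R_i-\mathbb E\log\chi^2_{N'-|P_i|}\big)=\tfrac12\log\Gamma_i+\xi_i,
$$

where the $\xi_i$ are independent and centered, with variances at most $C/N$.

*Step 3: Coarse estimation of the scale.* Let $T$ consist of the $\lceil m/8\rceil$ largest indices. By P.4, $\lambda_i>\Lambda$ for $i\in T$. Define $\ell^+(x)=\ell(x)$ for $x\ge\Lambda$, and $\ell^+(x)=\ell(\Lambda)+D\log(x/\Lambda)$ otherwise. The function

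$$
\Phi(t)=\frac1{|T|}\sum_{i\in T}\ell^+(e^t\tilde\lambda_i)
$$

is continuous and increases with slope at least $D$. The average of $\ell(\lambda_i)$ over $T$ lies between $\Phi(t_0-\zeta)$ and $\Phi(t_0+\zeta)$.

Define $\bar t$ by $\Phi(\bar t)=|T|^{-1}\sum_{i\in T}y_i$. By (13) and Chebyshev's inequality, with probability at least $1-\delta/6$,

$$
|\bar t-t_0|\le7\zeta+\frac{C}{D\sqrt{MN}}.
$$

Put $\beta=1/(100C_*^3MD)$. When $N/M$ exceeds a large enough constant, the interval $I=[\bar t-\beta,\bar t+\beta]$ contains every $t_i$.

*Step 4: Fine estimation of the scale.* Put $\ell_i(t)=\ell(e^t\tilde\lambda_i)$. By (8) and P.5, for $t\in I$,

$$
|\ell_i''(t)|=\sum_k\frac1{4\sinh^2\!\big(\frac12\log(e^t\tilde\lambda_i/a_k)\big)}\le4(C_*MD)^2 .
$$

Indeed, a shift of at most $2\beta$ leaves each $|\log(\lambda_i/a_k)|$ at least half as large. Each $\ell_i'$ therefore varies on $I$ by less than $MD/(10C_*)$.

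Choose $j\notin T$ to maximize $|\ell_j'(\bar t)|$. The index in P.6 lies outside $T$, and $\ell_i'(t_i)=f_0(\lambda_i)$. Hence $|\ell_j'|\ge MD/(2C_*)$ throughout $I$. Let $\hat t$ minimize $|\ell_j(t)-y_j|$ over $I$. Comparison with $t_j$ gives

$$
|\hat t-t_0|\le\zeta+\frac{4C_*(|\xi_j|+6\zeta)}{MD}.
$$

The index $j$ depends on the second half only through $(\xi_i)_{i\in T}$. Since $j\notin T$, we have $|\xi_j|\le C/\sqrt N$ with probability at least $1-\delta/6$. By (12), the estimator $\hat{\mathbf w}=e^{\hat t}\tilde{\mathbf w}$ has the stated accuracy. The total failure probability is at most $\delta/2+3\delta/6=\delta$. ∎

## III. Discussion and Special Cases

We now interpret the two bounds. Subsection III-A examines the role of the filter and of the model assumptions, and Subsection III-B compares the two oracle CRBs.

### A. Discussion

*1) The Cayley–Hamilton Argument:* The matrix $h(\mathbf L)$ can be rewritten as a polynomial in $\mathbf L$ of degree below $M$. However, the new coefficients depend on $\mathbf L$, so they do not define a known filter. This is why the reduction does not limit the accuracy. Theorem 1 bounds every filter of order $M$, and Theorem 2 improves on that bound by a factor of order $F/M$.

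*2) The Role of the Zeros:* If all roots of $h$ have nonpositive real part, as for $h(x)=x^{F-1}$, then $0\le f_0<F$. It follows that $\mathrm{Tr}(\mathbf B_1)\ge\|\mathbf w\|^2/(2MF^2N)$. Such filters miss the optimal CRB by a factor of order at least $M$.

*3) Colored Inputs:* Let the input have a known covariance $\mathbf C_z$ with condition number $\kappa$. With $\mathbf U=\sum_iu_i\mathbf v_i\mathbf v_i^T$, the divergence in (5) is then at most

$$
\tfrac N2\|\mathbf C_z^{-1/2}(e^{\mathbf U}-\mathbf I)\mathbf C_z^{1/2}\|_{\rm F}^2+N\,\mathrm{Tr}(e^{\mathbf U}-\mathbf I-\mathbf U)\le3\kappa N\sum_iu_i^2 .
$$

Theorem 1(b) therefore holds with $\kappa N$ in place of $N$.

*4) Measurement Noise:* Theorem 1(b) remains valid under independent additive noise, which an estimator could simulate. Theorem 2 relies on the noiseless model of [1], since the dynamic range of (8) is exponential in $F$.

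Some restriction of this kind is necessary. Suppose that $|h(\lambda_i)|\le1$ for all $i$ and that white noise of variance $\sigma_0^2$ is added. Then (2) holds with $\ell=\frac12\log(h^2+\sigma_0^2)$. If $\mathcal G$ has a cycle, then $s>m$, so some $\mathbf u\ne\mathbf 0$ satisfies $\mathbf v_i^T\mathbf L(\mathbf u)\mathbf v_i=0$ for all $i$. The spectrum is almost surely simple, so the information in this direction is bounded independently of $h$. At a fixed noise level, $\mathrm{Tr}(\mathbf B_1)$ thus has a positive floor that does not depend on $F$.

### B. Order Relation

Since $\mathbf B_2\succeq\mathbf B_1$, the bound $\mathbf B_2$ is recommended in [1] whenever it is valid. The next result shows that no filter brings it down to the optimal level.

**Theorem 3 (Lower Bound on the Second Oracle CRB).** Let $\mathcal G$ have maximum degree at most $d$. For every filter of order $F$, with probability at least $1-\delta$,

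$$
\frac{\mathrm{Tr}(\mathbf B_2)}{\|\mathbf w\|^2}\ge\frac{c}{MF^2N}.
$$

*Proof:* By (2), the directions $\lambda_i\mathbf v_i\mathbf v_i^T$ are orthogonal with respect to the FIM, and the $i$th has information $2Nf_0^2(\lambda_i)$. Let $\mathbf p_i\in\mathbb R^s$ list the entries of $-\lambda_i\mathbf v_i\mathbf v_i^T$ on the edges. Then $\sum_i\mathbf p_i=\mathbf w$, and Bessel's inequality gives

$$
\mathrm{Tr}(\mathbf B_2)\ge\sum_i\frac{\|\mathbf p_i\|^2}{2Nf_0^2(\lambda_i)}.
$$

Let $S=\{i:|f_0(\lambda_i)|\le CF\}$. By Lemma 3 and Markov's inequality, with probability at least $1-\delta$ at most $m/(256d^2)$ indices lie outside $S$. Since $\lambda_i\le4d$,

$$
\Big\|\sum_{i\notin S}\mathbf p_i\Big\|^2\le\sum_{i\notin S}\lambda_i^2\le\frac m{16}\le\frac{\|\mathbf w\|^2}4 .
$$

Hence $\|\sum_{i\in S}\mathbf p_i\|\ge\|\mathbf w\|/2$. The Cauchy–Schwarz inequality gives $\sum_{i\in S}\|\mathbf p_i\|^2\ge\|\mathbf w\|^2/(4M)$, which proves the claim. ∎

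On these graphs, the squared error of the estimator in Theorem 2 is below $\mathrm{Tr}(\mathbf B_2)$ by a factor of order at least $M$, however large $N$ is. The bound $\mathbf B_2$ remains valid for estimators that are also locally unbiased in the directions of the absent edges. It does not describe what can be achieved with a known support.

## IV. Applications

It remains to verify Assumption A. In Subsection IV-A we show that logarithmic order suffices for graphs that branch frequently. In Subsection IV-B we treat general sparse graphs.

### A. Regular Graphs and Trees

Call an edge *free* if it lies on no cycle of length at most six. A *junction* is a node of degree at least three that is the midpoint of a path of four free edges. The graph is *$r$-branching* if every node of degree at least two is joined to a junction by a path of at most $r$ free edges.

Every tree of diameter at least four with no node of degree two is $1$-branching. So is every graph of minimum degree at least three whose cycles of length at most six are at distance at least three from each other. In such a graph, each node outside these cycles is a junction, and each node on one of them has a neighbor outside them. For fixed $d\ge3$, a random $d$-regular graph is connected and has this property with probability tending to one [17].

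**Theorem 4 (Logarithmic Order).** Let $\mathcal G$ be $r$-branching with maximum degree at most $d$, and let the constants also depend on $r$. Every $\mathbf w\in[1/2,2]^s$ is $(c,c/M)$-pinned. Consequently, Theorem 2 applies whenever $M\ge C$ and $F\ge C\log M$.

*Proof:* Given $\mathbf u$, put $\phi_e=u_e/w_e$ and $\boldsymbol\Delta=\mathbf L(\mathbf u)$. Define

$$
\mathbf T_1=\mathbf L\boldsymbol\Delta-\boldsymbol\Delta\mathbf L,\qquad
\mathbf T_2=\mathbf L\mathbf T_1-\mathbf T_1\mathbf L .
$$

Let $\mathrm{osc}(p)$ be the largest difference between values of $\phi$ on the edges at node $p$. Put $\Omega^2=\sum_p\mathrm{osc}^2(p)$. We claim that

$$
\|\mathbf T_1\|_{\rm F}\le C\Omega,\qquad\Omega\le C\|\mathbf T_2\|_{\rm F}.\tag{14}
$$

Row $p$ of $\mathbf T_1$ has a bounded number of nonzero entries. Each is a linear form with bounded coefficients in the values of $\phi$ on the edges at $p$ and at its neighbors. Each also vanishes when $\phi$ is constant. This proves the first inequality.

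For the second, call a three-edge path $(e,e',e'')$ *clean* if at least two of its edges are free. A clean path is the only path of length at most three between its endpoints $p,q$. Indeed, another such path would have to contain both free edges. The symmetric difference of the two paths would then have at most two edges, and so could not contain a cycle. Therefore

$$
[\mathbf T_2]_{p,q}=-w_ew_{e'}w_{e''}\,(\phi_e-2\phi_{e'}+\phi_{e''}).
$$

Let $\mathrm{sd}(p)$ be the largest value of $|\phi_e-2\phi_{e'}+\phi_{e''}|$ over clean paths with inner node $p$, or zero if there are none. Then $\sum_p\mathrm{sd}^2(p)\le C\|\mathbf T_2\|_{\rm F}^2$.

Let $p$ be a junction on the free path $(e_1',e_1,e_2,e_2')$. For each edge $e\ne e_1$ at $p$, the path $(e,e_1,e_1')$ is clean. The values of $\phi$ on any two such edges thus differ by at most $2\,\mathrm{sd}(p)$. The same holds for the edges other than $e_2$. Since $p$ has a third edge, $\mathrm{osc}(p)\le4\,\mathrm{sd}(p)$.

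Next, let $e'=\{p,p'\}$ be any free edge such that $p'$ has another free edge $e''$. For each $e\ne e'$ at $p$, the path $(e,e',e'')$ is clean. Hence

$$
\mathrm{osc}(p)\le2\,\mathrm{sd}(p)+2\,\mathrm{osc}(p').
$$

Iterating along a path to a junction bounds $\mathrm{osc}(p)$ by $C$ times the sum of $\mathrm{sd}$ over the nodes within distance $r$. Squaring and summing completes the proof of (14).

Write $\Delta_{ij}=\mathbf v_i^T\boldsymbol\Delta\mathbf v_j$. Then

$$
\|\mathbf T_k\|_{\rm F}^2=\sum_{i,j}(\lambda_i-\lambda_j)^{2k}\Delta_{ij}^2,\qquad k=1,2 .
$$

By (14), $\|\mathbf T_2\|_{\rm F}\ge2c_0\|\mathbf T_1\|_{\rm F}$ for a constant $0<c_0\le1$. The pairs with $|\lambda_i-\lambda_j|<c_0$ therefore contribute at most a quarter of $\|\mathbf T_2\|_{\rm F}^2$. Since $\lambda_m\le4d$,

$$
\sum_{|\lambda_i-\lambda_j|\ge c_0}\Delta_{ij}^2\ge c\,\|\mathbf T_2\|_{\rm F}^2\ge c\,\Omega^2 .
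$$

Each pair in this sum satisfies $|\log(\lambda_i/\lambda_j)|\ge c_0/(4d)$. Finally, by connectivity, any two values of $\phi$ differ by at most $\sqrt M\,\Omega$. Thus $\mathrm{dist}(\mathbf u,\mathbb R\mathbf w)\le CM\Omega$, and (6) follows. ∎

### B. General Sparse Graphs

The next result allows short cycles and nodes of large degree. It covers, in particular, all large planar graphs of diameter at least three.

**Theorem 5 (Polynomial Order).** Let $\mathcal G$ have average degree at most $d$ and diameter at least three. Then Theorem 2 applies whenever $M\ge C$ and $F\ge M^5$.

*Proof:* Let $\mathbf A(\mathbf w)$ be the $M^2\times s$ matrix of the linear map

$$
\mathbf u\mapsto\mathbf L(\mathbf w)\mathbf L(\mathbf u)-\mathbf L(\mathbf u)\mathbf L(\mathbf w).
$$

Its kernel contains $\mathbf w$. We first find real weights for which the kernel is one-dimensional.

Number the nodes so that $1,2,3,4$ is a shortest path and each later node has an earlier neighbor. No node is adjacent to both $1$ and $4$, so each node $k\ge3$ also has an earlier non-neighbor. For each $k\ge2$, give weight $\epsilon^k$ to one edge from $k$ to an earlier node. Give weight zero to all other edges.

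Put $\mathbf c_k=\mathbf e_1+\dots+\mathbf e_{k-1}-(k-1)\mathbf e_k$. These vectors are orthogonal. The edges chosen for nodes $2,\dots,k$ give a Laplacian with range $\mathcal R_k=\mathrm{span}(\mathbf c_2,\dots,\mathbf c_k)$. Its positive eigenvalues are at least $M^{-2}\epsilon^k$, whereas the remaining edges contribute $O(\epsilon^{k+1})$ in norm. As $\epsilon\to0$, the top $k-1$ eigenvalues therefore separate from the others, and their spectral projector tends to the projector onto $\mathcal R_k$.

Suppose that the kernel has dimension at least two along a sequence $\epsilon\to0$. Passing to a subsequence, we obtain a two-dimensional space of vectors $\mathbf u$ for which $\mathbf L(\mathbf u)$ commutes with all the limiting projectors. For such $\mathbf u$,

$$
\mathbf L(\mathbf u)=\sum_{k=2}^M\gamma_k\mathbf c_k\mathbf c_k^T .
$$

If $k$ is the largest index with $\gamma_k\ne0$, then every entry $(j,k)$ with $j<k$ is nonzero. Node $k$ is then adjacent to all earlier nodes, which forces $k=2$. The space is thus at most one-dimensional, a contradiction.

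It follows that some $(s-1)\times(s-1)$ minor of $\mathbf A(\mathbf w)$ is a nonzero polynomial $p(\mathbf w)$ of degree $s-1$ with integer coefficients. For $t$ uniform on $[1/2,2]$ and any complex $z$, we have $\mathbb E\log|t-z|\ge\log(3/4)-1>-2$. Factor $p$ in one variable, apply this bound, and repeat with the leading coefficient. The last coefficient is a nonzero integer, so $\mathbb E\log|p(\mathbf w)|\ge-2s$.

Let $\sigma_*$ be the $(s-1)$th largest singular value of $\mathbf A(\mathbf w)$. Since $\|\mathbf A(\mathbf w)\|\le M^4$, we have $|p(\mathbf w)|\le\sigma_*M^{4(s-2)}$. The nonnegative variable $\log(M^4/\sigma_*)$ therefore has mean at most $Cs\log M$. By Markov's inequality, $\sigma_*\ge e^{-CM\log M}$ with probability at least $1-\delta/8$. Moreover,

$$
\sigma_*^2\,\mathrm{dist}^2(\mathbf u,\mathbb R\mathbf w)\le\|\mathbf A(\mathbf w)\mathbf u\|^2\le4M^2\sum_{i\ne j}\big(\mathbf v_i^T\mathbf L(\mathbf u)\mathbf v_j\big)^2 .
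$$

By (3), with probability at least $1-\delta/8$, all pairs $i\ne j$ satisfy $|\log(\lambda_i/\lambda_j)|\ge M^{-9/4}$. The weights are thus pinned with $\eta=M^{-9/4}$ and $\log(1/\sigma)\le CM\log M$. Assumption A requires $F\ge CM^{9/2}\log M$, which holds when $F\ge M^5$ and $M\ge C$. ∎

## V. Conclusion

In this paper, we have determined, up to constant factors, the best accuracy that a polynomial graph filter allows in the diffused model of [1]. For sparse graphs with random weights, both the oracle CRB $\mathbf B_1$ and the optimal squared error are of order $\|\mathbf w\|^2/(M^2F^2N)$. The gain continues beyond the Cayley–Hamilton order. On bounded-degree graphs, $\mathbf B_2$ stays above this level by a factor of order at least $M$.

The lower bound holds for all $F$ and $N$. The matching estimator assumes a known support, noiseless outputs, and $N\ge CM$, and its guarantee is in probability rather than in mean square. We do not claim that its first step can be computed efficiently, or that the thresholds on $F$ are the smallest possible. Whether logarithmic order suffices for every bounded-degree graph remains open.

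## References

[1] M. Halihal, T. Routtenberg, and H. V. Poor, "Cramér–Rao bounds for Laplacian matrix estimation," arXiv:2504.04576, 2025.

[2] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[3] B. Pasdeloup, V. Gripon, G. Mercier, D. Pastor, and M. G. Rabbat, "Characterization and inference of graph diffusion processes from observations of stationary signals," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[4] R. Shafipour, S. Segarra, A. G. Marques, and G. Mateos, "Identifying the topology of undirected networks from diffused non-stationary graph signals," *IEEE Open J. Signal Process.*, vol. 2, 2021.

[5] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from filtered signals: Graph system and diffusion kernel identification," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

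[6] Y. Han, R. T. Rajan, and G. Leus, "A covariance matching approach to graph topology identification," arXiv:2601.15999, 2026.

[7] Y. De Castro, T. Espinasse, and P. Rochet, "Reconstructing undirected graphs from eigenspaces," *J. Mach. Learn. Res.*, vol. 18, 2017.

[8] R. A. Davis and W. T. M. Dunsmuir, "Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle," *Econometric Theory*, vol. 12, 1996.

[9] V. Giovannetti, S. Lloyd, and L. Maccone, "Quantum metrology," *Phys. Rev. Lett.*, vol. 96, 2006.

[10] L. H. Loomis, "A note on the Hilbert transform," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

[11] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[12] J.-M. Combes, F. Germinet, and A. Klein, "Generalized eigenvalue-counting estimates for the Anderson model," *J. Stat. Phys.*, vol. 135, 2009; arXiv:0804.3202.

[13] X.-L. Qi and D. Ranard, "Determining a local Hamiltonian from a single eigenstate," *Quantum*, vol. 3, 2019.

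[14] N. Shiraishi, "Proof of the absence of local conserved quantities in the XYZ chain with a magnetic field," *EPL*, vol. 128, 2019.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1999.
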